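# A short convergence proof for StochaLM, on any connected network

Claude

*Autonomous unpublished manuscript*

## Abstract

StochaLM is a token-based method for distributed convex optimization, due to Almeida and Xavier. They proved that its primal iterates converge to the solution with probability one when the network is fully connected and all cost components are strongly convex. We give a short proof of this theorem by evaluating one subgradient inequality in three ways. The proof uses no conjugate functions, martingales, accumulation points or bounds on the multipliers. It also needs less: the network may be any connected graph, and only the regularizer has to be strongly convex.

*Keywords:* distributed optimization, dual coordinate ascent, token method

## 1. Introduction

When data are spread over a network, one travelling message, called a token, can stand in for a central server. The token walks from agent to agent, and each agent uses its private data to improve the estimate that the token carries. The walk may neglect an agent for arbitrarily long stretches, so it is not obvious that the estimate converges.

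Suppose that $n$ agents wish to solve

$$
\min_{x\in\mathbf R^p}\ F(x)\equiv f_0(x)+\sum_{i=1}^n f_i(x), \tag{1}
$$

where $f_i$ is the convex cost of agent $i$, and $f_0$ is a strongly convex regularizer known to all. The functions may be nonsmooth and may take the value $+\infty$. Write $x^*$ for the solution and $F_*=F(x^*)$.

Almeida and Xavier [1] proposed the Stochastic alternate Linearization Method (StochaLM) for this problem. Their main result, [1, Theorem 4.6], is that the estimates of the token and of all the agents converge to $x^*$ with probability one.

**Original contributions.** We give a shorter and more elementary proof of that result (Theorem 4.3). StochaLM maintains a non-decreasing lower bound on $F_*$, so it suffices to examine the bound at convenient rounds. We take the rounds at which the token has just made a quick tour of the network. At those rounds the agents nearly agree, and a single convexity inequality shows that the bound is nearly $F_*$.

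The proof covers connected networks that are not fully connected, a case left open in [1]. Two complements follow it, and neither is needed for it. The first describes the dual iterates and corrects a boundedness claim in [1]. The second extends convergence to every order that visits each agent infinitely often.

**Document structure.** Section 2 recalls the algorithm, and Section 3 discusses earlier proofs. Section 4 contains the results and their proofs. Section 5 concludes.

## 2. Algorithm

The method in this section is that of [1].

### 2.1. Centralized StochaLM

The state consists of points $\mathbf x=(x_0,\dots,x_n)$ and subgradients $\mathbf g=(g_1,\dots,g_n)$. Initially, $g_i^{(0)}\in\partial f_i(x_i^{(0)})$ for $i=1,\dots,n$. (In [1], $x_i^{(0)}$ minimizes $f_i$; we do not need this.)

Round $t\ge1$ selects an index $j=j(t)\in\{1,\dots,n\}$ and sets

$$
x_0^{(t)}=x_j^{(t)}=\arg\min_x\Big\{f_0(x)+f_j(x)+\sum_{i\ne j}\langle g_i^{(t-1)},x\rangle\Big\}. \tag{2}
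$$

The other pairs $(x_i,g_i)$ are unchanged. The vector $g_j^{(t)}$ is any subgradient of $f_j$ that certifies optimality in (2). That is, it is chosen so that, after the round,

$$
g_i^{(t)}\in\partial f_i(x_i^{(t)})\quad(i=1,\dots,n),\qquad -\sum_{i=1}^n g_i^{(t)}\in\partial f_0(x_0^{(t)}). \tag{3}
$$

### 2.2. Distributed StochaLM

Agent $i$ stores $(x_i,g_i)$, and the token carries $x_0$ and $\sum_i g_i$. The agent $j(t)$ holding the token can then perform round $t$ alone, after which it passes the token to a random neighbour.

Once agent $i$ has been visited, let $\tau_i(t)$ be the last round $s\le t$ with $j(s)=i$. By (2), each agent holds a past value of the token:

$$
x_i^{(t)}=x_0^{(\tau_i(t))}. \tag{4}
$$

For $\mathbf y=(y_0,\dots,y_n)$, put

$$
f(\mathbf y)=\sum_{i=0}^n f_i(y_i),\qquad \mathcal A\mathbf y=(y_0-y_1,\dots,y_0-y_n).
$$

Problem (1) amounts to minimizing $f(\mathbf y)$ subject to $\mathcal A\mathbf y=0$.

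### 2.3. Dual perspective

We track the disagreement between the token and the agents, and the value of the Lagrangian:

$$
\mathbf q^{(t)}=\mathcal A\mathbf x^{(t)},\qquad m_t=f(\mathbf x^{(t)})+\langle\mathbf g^{(t)},\mathbf q^{(t)}\rangle\qquad(t\ge1).
$$

The number $m_t$ is finite, by (3).

The vectors $\mathbf p^{(t)}=-\mathbf g^{(t)}$ are block coordinate descent iterates for the dual cost

$$
h(\mathbf p)=\sup_{\mathbf y}\{\langle\mathbf p,\mathcal A\mathbf y\rangle-f(\mathbf y)\}.
$$

This links StochaLM to the literature below. Our proof of primal convergence does not use $h$.

## 3. Related work

### 3.1. Centralized dual coordinate ascent

Tseng [2] analyses dual block coordinate ascent in essentially cyclic order. For $f_0=\frac12\|\cdot-a\|^2$, the method is Dykstra's algorithm, extended from sets to functions. The same linearization step, with a greedy choice of index, appears in the method of Du, Lin and Ruszczyński [3].

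Our outline comes from the proofs for Dykstra's algorithm by Boyle and Dykstra [4] and Gaffke and Mathar [5], in the form given by Pang [6, Theorem 2.10]. One shows that the steps vanish, identifies the limit of the dual value along a subsequence, and concludes by monotonicity. That argument needs no Slater condition, but it is written for quadratic $f_0$ and cycles of bounded length. To identify the limit, it bounds the growth of the multipliers, finds rounds where $\langle\mathbf g^{(t)},\mathbf q^{(t)}\rangle$ is small, and passes to an accumulation point. We replace these three steps with inequality (10), in which the inner product cancels.

Irregular orders have also been studied. Hundal and Deutsch [7] allow non-cyclic orders in Dykstra's projection algorithm. Kiwiel [8] allows free-steering orders for strictly convex costs under linear constraints. Theorem 4.5 is a result of this kind for StochaLM.

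### 3.2. Distributed optimization

Sun, Sun, Xu and Yin [9] study block coordinate gradient steps driven by a Markov chain, and describe a token implementation of dual ascent. Their analysis uses mixing times and a stepsize tied to a Lipschitz constant.

The only earlier proof of the StochaLM theorem that we know is that of [1]. It first bounds the primal iterates. It then uses smoothness of $h$ and the Robbins–Siegmund lemma to obtain $\nabla h(\mathbf p^{(t)})\to0$. Sion's minimax theorem and the theory of asymptotically well-behaved functions [10, Theorem 4.2.3] turn this into convergence of the dual cost. Finally, it argues that the dual iterates are bounded, and checks the KKT conditions at accumulation points.

We retain three observations from [1], and derive each again below: $m_t$ is monotone, $F_*-m_t$ controls the distance to $x^*$, and Slater's condition puts the origin in the relative interior of the domain of the value function. Theorem 4.2 plays the role that [10] plays there, and is proved directly.

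## 4. Convergence results

We work under three assumptions, all implied by those of [1]. That paper also requires a fully connected network, aperiodicity, closed domains, and strong convexity of $f_1,\dots,f_n$.

**Assumption 1.** The indices $j(t)$ form an irreducible, time-invariant Markov chain on $\{1,\dots,n\}$.

From each state, some finite path of positive probability visits all the states. Hence there are $T\ge1$ and $\delta>0$ such that, whatever the past, the next $T$ rounds visit every agent with probability at least $\delta$. Any $k$ consecutive blocks of $T$ rounds all fail to do so with probability at most $(1-\delta)^k$, which tends to zero.

Call a round $t\ge T$ *complete* if every agent appears among $j(t-T+1),\dots,j(t)$. We have shown that, with probability one, infinitely many rounds are complete. This is our only use of probability.

**Assumption 2.** Each $f_i:\mathbf R^p\to\mathbf R\cup\{+\infty\}$, $i=0,\dots,n$, is closed and convex, and $f_0-\frac\mu2\|\cdot\|^2$ is convex for some $\mu>0$.

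**Assumption 3** (Slater's condition). The sets $\operatorname{ri}\operatorname{dom}f_i$, $i=0,\dots,n$, have a common point $\bar x$.

These two assumptions make the method well defined. Problems (1) and (2) have unique solutions by strong convexity, and the sum rule $\partial(f_0+f_j)=\partial f_0+\partial f_j$ [11, Theorem 23.8] supplies $g_j^{(t)}$.

They also imply that the optimal value changes little when the consensus constraint is slightly shifted. Define the value function

$$
v(\mathbf q)=\inf\{f(\mathbf y):\mathcal A\mathbf y=\mathbf q\}=\inf_x\Big\{f_0(x)+\sum_{i=1}^n f_i(x-q_i)\Big\}.
$$

It is convex, being a partial minimum of a convex function. It never equals $-\infty$, by strong convexity, and $v(0)=F_*$. Its domain $\mathcal A(\operatorname{dom}f)$ contains $0$, so the affine hull of that domain is a linear subspace $V$. Every $\mathbf q^{(t)}$ lies in $V$.

We use two textbook facts. A linear map sends the relative interior of a convex set onto the relative interior of its image [11, Theorem 6.6]; thus $0=\mathcal A(\bar x,\dots,\bar x)\in\operatorname{ri}\operatorname{dom}v$. A convex function restricted to the relative interior of its domain is continuous [11, Theorem 10.1]; thus

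$$
v(\mathbf q)\to F_*\qquad\text{as }\mathbf q\to0\text{ within }V. \tag{5}
$$

The first two theorems hold for every sequence $j(t)$. We start with the inequality from which everything else follows.

**Theorem 4.1.** *Under Assumptions 2 and 3, for all $t\ge1$ and all $\mathbf y$,*

$$
f(\mathbf y)+\langle\mathbf g^{(t)},\mathcal A\mathbf y\rangle\ \ge\ m_t+\frac\mu2\|y_0-x_0^{(t)}\|^2. \tag{6}
$$

*In particular,*

$$
\frac\mu2\|x_0^{(t)}-x^*\|^2\le F_*-m_t, \tag{7}
$$

$$
\frac\mu2\|x_0^{(t+1)}-x_0^{(t)}\|^2\le m_{t+1}-m_t. \tag{8}
$$

*Proof.* By (3) and the strong convexity of $f_0$,

$$
\begin{aligned}
f_0(y_0)&\ge f_0(x_0^{(t)})-\sum_{i=1}^n\langle g_i^{(t)},y_0-x_0^{(t)}\rangle+\frac\mu2\|y_0-x_0^{(t)}\|^2,\\
f_i(y_i)&\ge f_i(x_i^{(t)})+\langle g_i^{(t)},y_i-x_i^{(t)}\rangle\qquad(i=1,\dots,n).
\end{aligned}
$$

Adding these gives (6), and taking $\mathbf y=(x^*,\dots,x^*)$ gives (7).

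For (8), take $\mathbf y=\mathbf x^{(t+1)}$. The vectors $\mathbf g^{(t)}$ and $\mathbf g^{(t+1)}$ differ only in block $j(t+1)$, and that block of $\mathcal A\mathbf x^{(t+1)}$ is zero by (2). So the left side of (6) equals $m_{t+1}$. ∎

Thus $m_t$ is non-decreasing and at most $F_*$. The next result says that occasional near-agreement forces it up to $F_*$.

**Theorem 4.2.** *Under Assumptions 2 and 3, if $\mathbf q^{(t)}\to0$ along some subsequence, then $m_t\to F_*$ and $x_0^{(t)}\to x^*$ along the whole sequence.*

*Proof.* Drop the quadratic term in (6) and minimize subject to $\mathcal A\mathbf y=\mathbf q$. This gives

$$
m_t\le v(\mathbf q)+\langle\mathbf g^{(t)},\mathbf q\rangle\qquad\text{for all }\mathbf q. \tag{9}
$$

Equality holds at $\mathbf q=\mathbf q^{(t)}$, because $v(\mathbf q^{(t)})\le f(\mathbf x^{(t)})$. Take twice this equality and subtract (9) at $\mathbf q=2\mathbf q^{(t)}$. The inner products cancel, leaving

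$$
m_t\ \ge\ 2v(\mathbf q^{(t)})-v(2\mathbf q^{(t)}). \tag{10}
$$

Both $\mathbf q^{(t)}$ and $2\mathbf q^{(t)}$ lie in $V$. By (5), the right side tends to $F_*$ along the subsequence. Since $m_t$ is non-decreasing and at most $F_*$, we get $m_t\to F_*$. Now (7) gives $x_0^{(t)}\to x^*$. ∎

The complete rounds provide such a subsequence, and this yields the main theorem.

**Theorem 4.3.** *Under Assumptions 1–3, with probability one, $x_i^{(t)}\to x^*$ for every $i=0,1,\dots,n$.*

*Proof.* Fix a trajectory with infinitely many complete rounds. Since $m_t$ converges, (8) shows that $x_0^{(t+1)}-x_0^{(t)}\to0$. At a complete round $t$, (4) gives

$$
\|x_0^{(t)}-x_i^{(t)}\|\le\sum_{s=t-T+1}^{t-1}\|x_0^{(s+1)}-x_0^{(s)}\|\qquad(i=1,\dots,n).
$$

As $T$ is fixed, $\mathbf q^{(t)}\to0$ along the complete rounds. Theorem 4.2 gives $x_0^{(t)}\to x^*$. Every agent is visited infinitely often, so $\tau_i(t)\to\infty$, and (4) gives $x_i^{(t)}\to x^*$. ∎

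This finishes the proof of [1, Theorem 4.6], under weaker assumptions. The exceptional event depends only on the path of the token, so the subgradients may be selected by any rule, measurable or not.

We turn to the two complements. Both use the following bound, which holds for every sequence $j(t)$. By (5), there is $r>0$ such that $v\le F_*+1$ on the closed ball of radius $r$ about $0$ in $V$. Apply (9) at $\pm\mathbf q$ in this ball, use $m_t\ge m_1$, and rescale. With $G=(F_*+1-m_1)/r$, the result is

$$
|\langle\mathbf g^{(t)},\mathbf q\rangle|\le G\|\mathbf q\|\qquad(\mathbf q\in V,\ t\ge1). \tag{11}
$$

The first complement concerns the dual sequence.

**Theorem 4.4.** *Under Assumptions 1–3, the following hold with probability one.*

*(a) $h(\mathbf p^{(t)})\to\inf h=-F_*$, and every accumulation point of $\mathbf p^{(t)}$ minimizes $h$.*

*(b) If all the $f_i$ are strongly convex, then $\nabla h(\mathbf p^{(t)})\to0$.*

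*(c) The orthogonal projections of the $\mathbf p^{(t)}$ onto $V$ are bounded. If the domains of $f_1,\dots,f_n$ have nonempty interiors, the $\mathbf p^{(t)}$ themselves are bounded.*

*Proof.* (a) Equality holds in (6) at $\mathbf y=\mathbf x^{(t)}$, so $h(\mathbf p^{(t)})=-m_t$. This tends to $-F_*$, by Theorem 4.2 applied along the complete rounds. Taking $\mathbf y=(x^*,\dots,x^*)$ in the definition of $h$ shows that $h\ge-F_*$. Accumulation points are minimizers because $h$, a supremum of affine functions, is lower semicontinuous.

(b) Here $f$ is strongly convex, so its conjugate $f^*$ is differentiable, and $h(\mathbf p)=f^*(\mathcal A^\top\mathbf p)$. Relation (3) reads $\mathcal A^\top\mathbf p^{(t)}\in\partial f(\mathbf x^{(t)})$. Hence $\nabla h(\mathbf p^{(t)})=\mathcal A\mathbf x^{(t)}$, which tends to zero by Theorem 4.3.

(c) The first claim is (11). Under the interior condition, $\operatorname{dom}v$ has nonempty interior, so $V=\mathbf R^{np}$. ∎

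Theorem 4.4 of [1] asserts that $\mathbf p^{(t)}$ is bounded without an interior condition, but some such qualification is needed. Let $p=1$, and let every $f_i$ be the indicator function of $\{0\}$. All the assumptions of [1] on the costs hold. Since $\partial f_i(0)=\mathbf R$, the choice $g_{j(t)}^{(t)}=t$ is admissible, and it is unbounded. Theorem 4.3 shows that the primal conclusion of [1] is unaffected.

The second complement removes the Markov chain altogether.

**Theorem 4.5.** *Under Assumptions 2 and 3, if every agent is selected infinitely often, then $x_i^{(t)}\to x^*$ for every $i=0,1,\dots,n$.*

*Proof.* By Theorem 4.2 and (4), it suffices to show that $\mathbf q^{(t)}\to0$.

For each set $S$ of agents, restriction to the blocks in $S$ is a linear map on $V$, and it has a linear right inverse on its range. There are finitely many such sets. Hence there is a constant $\kappa$ with the following property: for all $S$ and all $\mathbf q\in V$, some $\mathbf w\in V$ agrees with $\mathbf q$ on $S$ and satisfies $\|\mathbf w\|\le\kappa\sum_{k\in S}\|q_k\|$.

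Take $t$ so large that all agents have been visited. Fix an agent $i$, put $\tau=\tau_i(t)$, and let $S$ be the set of agents visited in rounds $\tau+1,\dots,t$. Apply (6) at round $\tau$ with $\mathbf y=\mathbf x^{(t)}$, and use (4):

$$
\frac\mu2\|q_i^{(t)}\|^2\le m_t-m_\tau+\langle\mathbf g^{(\tau)}-\mathbf g^{(t)},\mathbf q^{(t)}\rangle.
$$

The vector $\mathbf g^{(\tau)}-\mathbf g^{(t)}$ vanishes outside $S$. In the inner product we may therefore replace $\mathbf q^{(t)}$ with the corresponding $\mathbf w$, and (11) bounds the result by $2G\kappa\sum_{k\in S}\|q_k^{(t)}\|$. Also $m_t-m_\tau\to0$, because $m_t$ converges and $\tau_i(t)\to\infty$.

Let $a_\ell(t)$ be the value of $\|q_i^{(t)}\|$ for the $\ell$-th most recently visited agent $i$. We have shown that, as $t\to\infty$,

$$
\frac\mu2\,a_\ell(t)^2\le o(1)+2G\kappa\sum_{k<\ell}a_k(t)\qquad(\ell=1,\dots,n).
$$

Induction on $\ell$ gives $a_\ell(t)\to0$ for every $\ell$. ∎

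## 5. Conclusions

The convergence of StochaLM follows from inequality (6). Evaluated at the solution, it bounds the error by the gap $F_*-m_t$. Evaluated at the next iterate, it shows that the gap never grows and that the steps vanish. Evaluated at points with twice the current disagreement, it closes the gap after quick tours of the network. The argument applies to every connected network, with strong convexity required only of the regularizer.
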